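# Curvature as Distortion: Spectral Cache–Update Frontiers for Ill-Conditioned Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning decoder stores $M$ bits before a deletion request and receives $B$ bits afterward. Al Ahsan, Shihab, and Swaqeeb bound this tradeoff under Euclidean parameter error. We ask what happens when the update must instead remove all but an $\varepsilon^2$ fraction of the excess retained loss, so that the unknown Hessian determines both the target and the error metric. For quadratic objectives with eigenvalues $\lambda_1\le\dots\le\lambda_d$ and unknown eigenvectors, the frontier at fixed $\varepsilon$ is
$$M=\sum_i\Big[\tfrac12\sum_{j>i}\log_2(\lambda_j/\lambda_i)-B\Big]_+ ,$$
up to $O(d^2+d\log\log\kappa)$ bits, where $\kappa$ is the condition number. It is attained by caching the Hessian with its large eigenvalues clipped. When only the strong-convexity and smoothness constants are known, we determine the frontier jointly in $\kappa$ and $\varepsilon$. It is a Huber function of $B$, up to $O(d^2+d\log(\kappa/\varepsilon))$ bits. Both laws hold for ridge regression with $O(d\log(d\kappa/\varepsilon))$ records and group deletions of bounded leverage.

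## 1 Introduction

Take two ridge problems with the same dimension $d$ and the same large condition number $\kappa$. The first has one flat direction and $d-1$ stiff ones. The second has one stiff direction and $d-1$ flat ones. Suppose a deletion update must remove 99% of the excess retained loss. Without a cache, the first problem needs about $\frac{d-1}2\log\kappa$ update bits, and each cached bit saves one of them. The second needs only about $\frac12\log\kappa$ update bits, but saving one costs $d-1$ cached bits.

The cache–update bounds of Al Ahsan, Shihab, and Swaqeeb [1] do not distinguish these problems. Their theorems use Euclidean parameter error, and their interpolating code absorbs the conditioning into constants. Several of their experiments use prediction error, which weights directions by curvature. Under such a criterion the cache has a second job: besides locating the target, it tells the decoder which errors matter. We determine the resulting tradeoff.

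> *Reporting tuple.* The decoder holds the deployed parameter $w$ for free, together with an $M$-bit state formed before the request. The request reveals the deleted loss. An encoder that knows the objective and the request then sends $B$ bits. Codes are deterministic and of fixed length. Distortion is worst-case relative excess retained loss. Computation is not charged.

We prove three main results. First, Theorem 3.1 gives the fixed-accuracy frontier for every spectrum. Second, Theorem 3.3 gives the frontier at every accuracy for the class $mI\preceq A\preceq LI$ used in [1]. Finally, Theorem 4.1 transfers both to squared-loss records.

Volume comparison, $\varepsilon$-nets, and the uniform-cover inequality are standard tools. The new step is the converse. An adversary chooses each request orthogonal to the decoder's earlier answers, which exposes the eigenspaces from the flattest upward. It then adds or subtracts a single perturbation, which makes every answer pay for accuracy as well.

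## 2 Related work

The closest work is [1], from which we take the interface, the quadratic class, and the device of combining public deletable rows with private rows. Its Theorem 3.1 identifies the Euclidean ball of compatible targets. Its Theorem 3.3, with $d$ request directions, interpolates linearly between coefficients $d(d+1)/2$ and $d$ of $\log(1/\varepsilon)$. The converse there counts tuples of one state and several messages for requests fixed in advance. We count such tuples for adaptive requests. General caching regions appear in [2, 3]. Memory lower bounds for unlearning appear in [4, 5] and, for exact ridge deletion, in [6].

Source coding with a distortion measure known only to the encoder was studied by Martinian, Wornell, and Zamir [7] and by Mahmood and Wagner [8]. Harbuzova, Ordentlich, and Polyanskiy [9] show that ignorance of a quadratic metric costs at most $0.11$ bit per coordinate for an isotropic Gaussian source. Our update code shares their idea of one random codebook that serves all metrics. Here, however, the target depends on the metric, and the cost of ignorance grows without bound.

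Alimisis, Davies, and Alistarh [10] transmit a preconditioner using $O(d^2\log(d\kappa))$ bits. Treating small eigenvalues separately is familiar from deflation [11], and our adversary is modeled on conjugate directions [12]. We know of no earlier determination of how many update bits a partial preconditioner can save.

**Operational convention.** Logarithms are base two and $\|z\|_A^2=z^\top Az$. The symbols $C$, $c$, and $O(\cdot)$ denote absolute constants and bounds. The full objective is $F_+(\theta)=\frac12\|\theta-w\|_A^2$, with $A$ in a public class $\mathcal A$. A request reveals the deleted contribution
$$L_Q(\theta)=g^\top(\theta-w)+\tfrac12(\theta-w)^\top G(\theta-w),\qquad g\in\mathbb R^d,\quad 0\preceq G\preceq A/2 .$$
The retained objective $F_-=F_+-L_Q$ has Hessian $A_-=A-G$ and minimizer $w+\Delta$, where $\Delta=A_-^{-1}g$. The decoder's output $w+z$ must satisfy
$$F_-(w+z)-\min F_-\le\varepsilon^2\big(F_-(w)-\min F_-\big),$$
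or equivalently
$$\|z-\Delta\|_{A_-}\le\varepsilon\|\Delta\|_{A_-}.\tag{1}$$
For an integer $B\ge0$, let $M^\star(\mathcal A,\varepsilon,B)$ be the least state length that achieves (1) for all $A\in\mathcal A$ and all requests. Our lower bounds use only $G=0$, the gradient-revealing interface of [1]. The frontiers therefore hold for that interface too.

## 3 Curvature frontiers beyond parameter error

For $L\ge2m>0$ and $0<\lambda_1\le\dots\le\lambda_d$, define
$$\mathcal A_{m,L}=\{A:mI\preceq A\preceq LI\},\qquad \mathcal A_\lambda=\{A:\lambda_i\le\lambda_i(A)\le2\lambda_i\text{ for all }i\},$$
where $\lambda_i(A)$ is the $i$th smallest eigenvalue. For $\mathcal A_\lambda$ put $m=\lambda_1$ and $L=2\lambda_d$. Throughout,
$$\kappa=L/m,\qquad \sigma=\tfrac12\log\kappa,\qquad \ell=\log(1/\varepsilon),\qquad 0<\varepsilon\le\tfrac14 .$$
Set
$$b_i=\frac12\sum_{j>i}\log\frac{\lambda_j}{\lambda_i},\qquad W_\lambda(B)=\sum_{i=1}^d[b_i-B]_+ .$$
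Then $b_1\ge\dots\ge b_d=0$. We write $b_i(A)$ and $W_A$ for the same quantities computed from the spectrum of $A$.

**Theorem 3.1 (Spectral water-filling).** For every spectrum and every $B$,
$$M^\star(\mathcal A_\lambda,\varepsilon,B)=W_\lambda(B)+O\big(d^2\ell+d\log(2+\sigma)\big).$$

The curve has a parametric form in a clipping level $\tau\in[\lambda_1,\lambda_d]$:
$$M=\frac12\sum_{i<j}\log\frac{\min\{\lambda_j,\tau\}}{\min\{\lambda_i,\tau\}},\qquad B=\frac12\sum_j\Big[\log\frac{\lambda_j}\tau\Big]_+ .$$
The cache is a constant-factor spectral approximation of $A$ after every eigenvalue above $\tau$ has been lowered to $\tau$. The update pays for the determinant lost by clipping. When $\lambda_s<\tau<\lambda_{s+1}$, one update bit is worth $s$ cached bits.

This gives a rule for the cumulative cost $M+TB$ used in [1], where each of $T$ requests is answered from the original cache.

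**Corollary 3.2 (Horizon rule).** For an integer $1\le T\le d$,
$$\min_B\big(M^\star(\mathcal A_\lambda,\varepsilon,B)+TB\big)=\sum_{i\le T}b_i+O\big(d^2\ell+d\log(2+\sigma)\big).$$
Clipping at the $T$th smallest eigenvalue attains this value within the stated error.

Theorem 3.1 leaves the cost of accuracy in its error term. For the class of [1], we resolve conditioning and accuracy together. Define the one-sided Huber function
$$h_\sigma(t)=\begin{cases}0,&t\le0,\\ t^2/(2\sigma),&0\le t\le\sigma,\\ t-\sigma/2,&t\ge\sigma.\end{cases}$$

**Theorem 3.3 (Minimax frontier).** For every $B$,
$$M^\star(\mathcal A_{m,L},\varepsilon,B)=\frac{d^2}2\,h_\sigma\Big(\sigma+\ell-\frac Bd\Big)+O\big(d(d+\sigma+\ell)\big).\tag{2}$$
Moreover,
$$M^\star(\mathcal A_{m,L},\varepsilon,B)=\max_{k\in\{0,\dots,d\}}k\big((d-k)\sigma-B\big)+O\big(d^2\ell+d\log(2+\sigma)\big).\tag{3}$$

The error in (2) is $o(d^2\log(\kappa/\varepsilon))$ whenever $d$ and $\kappa/\varepsilon$ both grow, at any relative speed. Equation (3) gives the exact leading coefficient for fixed $d$ and $\varepsilon$ as $\kappa\to\infty$. In particular, the state-only cost is then $\frac12\lfloor d^2/4\rfloor\log\kappa$ to leading order.

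For comparison, a Euclidean code guarantees (1) at $G=0$ if it is run with tolerance $\varepsilon\|g\|_2/L$. The leading costs for large $d$ are as follows.

| | State only | Message only |
|---|---|---|
| Euclidean quantization as in [1] | $\frac{d^2}2\log(\kappa/\varepsilon)$ | $d\log(\kappa/\varepsilon)$ |
| Optimal | $\frac{d^2}2\log(\kappa^{1/4}/\varepsilon)$ | $d\log(\kappa^{1/2}/\varepsilon)$ |

Linear interpolation is wasteful even between the optimal endpoints. At fixed accuracy, half of the update can be removed with a quarter of the full cache.

## 4 Ridge realization and worked spectra

Consider the ridge objective $\frac12\|X\theta-y\|_2^2+\frac\mu2\|\theta\|_2^2$ on $n$ records, with normal matrix $A=X^\top X+\mu I$. A value-exposing request reveals the deleted rows and labels $(X_Q,y_Q)$. Call it *admissible* if $X_Q^\top X_Q\preceq A/2$. For one record, this says that its leverage is at most $1/2$.

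**Theorem 4.1 (Ridge realization).** Let $0<\mu\le m/2$, $\varepsilon\le1/16$, and
$$n\ge d\big(2\lceil\log(\sqrt{d\kappa}/\varepsilon)\rceil+3\big).$$
Theorems 3.1 and 3.3 remain true when $M^\star$ is the least state that serves all admissible requests on all $n$-record datasets whose normal matrix lies in the stated class.

Three spectra illustrate Theorem 3.1, each to leading order.

- *Two levels.* With $k$ flat and $d-k$ stiff directions, $M=k[(d-k)\sigma-B]_+$. The cases $k=1$ and $k=d-1$ are the opening example.
- *Geometric decay.* For equally spaced log-eigenvalues and large $d$, the frontier is $M=\frac{d^2\sigma}6(1-3t+2t^{3/2})$, where $t=2B/(d\sigma)\le1$.
- *Power-law decay.* If the $j$th largest eigenvalue is $j^{-\alpha}$, then $b_1=\frac\alpha2\log(d^d/d!)\le\frac{\alpha d}2\log e$. For fixed $\alpha$, conditioning costs $O(1)$ update bits per coordinate, although $\kappa$ grows like $d^\alpha$.

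## 5 Discussion, Limitations, and Conclusion

Under retained-loss distortion, the value of a cached bit depends on which part of the spectrum it describes. The flattest directions should be stored first. The low-rank sketches evaluated in [1] use the opposite order, although our worst-case results do not predict performance on those datasets.

The frontiers are sharp only up to the stated additive errors, and the codes are not computationally efficient. The upper bounds require quadratic objectives. The ridge converse uses group requests on designed records.

One regime remains unresolved. For a *prescribed* spectrum with $\ell$ not small compared with $\sigma$, Propositions A.1 and A.2 match up to $O(d(d+\sigma+\ell))$ at $B=0$ and for $B\ge d\ell+b_{\lceil d/2\rceil}$. Elsewhere they determine $M^\star$ only within a factor of two, plus that error. This gap does not affect the theorems above.

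## Reproducibility statement

The paper reports no experiments. All proofs are in the appendices, and each external result is stated where it is used.

## A Extended formal statements

**Proposition A.1 (Achievability).** For every nonempty $\mathcal A\subseteq\mathcal A_{m,L}$,
$$M^\star(\mathcal A,\varepsilon,B)\le\sup_{A\in\mathcal A}W_A\big([B-d\ell]_+\big)+\frac{d+1}2[d\ell-B]_++Cd\big(d+\log(2+\sigma+\ell)\big).$$

**Proposition A.2 (Adaptive converse).** Suppose a code achieves (1) on $\mathcal A_\lambda$ for all requests with $G=0$. Then for every $s\in\{0,\dots,d\}$,
$$M+sB\ge\sum_{i\le s}b_i-s\big(10d+\log(2+\sigma)\big),\tag{4}$$
$$M+sB\ge\sum_{i\le s}b_i+\min\{s,d/2\}\,d\ell-Cd(d+\sigma).\tag{5}$$

## B Coding and volume lemmas

Let $p=d(d+1)/2$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $\omega_d$ be the volume of the unit ball. Volumes of sets of symmetric matrices use upper-triangular coordinates. We use the standard fact that a subset of a ball of radius $R$ in $\mathbb R^d$ has an $r$-net of size at most $(1+2R/r)^d$.

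The *Thompson distance* between positive-definite $A$ and $A'$ is the least $r$ such that $e^{-r}A\preceq A'\preceq e^rA$. It is a metric and is invariant under congruence.

**Lemma B.1 (Covering curvature).** Let $\mathcal K\subseteq\mathcal A_{m,L}$ satisfy $W_A(0)\le V$ for all $A\in\mathcal K$. For $0<r\le1$, the set $\mathcal K$ has a Thompson $r$-net whose log-size is at most
$$V+p\log(1/r)+Cd\big(d+\log(2+\sigma)\big).$$

*Proof.* The measure $(\det A)^{-(d+1)/2}dA$ is invariant under congruence. The eigenvalue decomposition has Jacobian proportional to $\prod_{i<j}(\lambda_j(A)-\lambda_i(A))$ [13]. In the ordered coordinates $t_i=\ln\lambda_i(A)$, we can therefore normalize the measure of an orthogonally invariant set to be
$$\int\prod_{i<j}2\sinh\frac{t_j-t_i}2\,dt .$$

Take a maximal subset of $\mathcal K$ with pairwise distances greater than $r$. It is an $r$-net. The balls of radius $r/2$ around its points are disjoint and have equal measure.

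The ball of radius $r/2$ around $I$ contains every matrix with $t_i+r/2\in[(i-1)r/d,(i-\frac12)r/d]$ for all $i$. Its measure is at least
$$\Big(\frac r{2d}\Big)^d\prod_{i<j}\frac{r(j-i)}{2d}\ge r^p\,2^{-Cd^2},$$
because $\prod_{i<j}\frac{j-i}d\ge(d!/d^d)^d\ge e^{-d^2}$.

Moving a distance $r/2$ changes each $t_i$ by at most $1/2$. On the union of the balls, each $t_i$ thus lies in an interval of length $1+\ln\kappa$, and the density is at most $\prod_{i<j}e^{(t_j-t_i)/2}\le2^Ve^{d^2/4}$. The union has measure at most $2^Ve^{d^2/4}(1+\ln\kappa)^d$. Dividing the two bounds proves the lemma. ∎

**Lemma B.2 (One codebook for all metrics).** For every ellipsoid $\mathcal E\subset\mathbb R^d$ and $0<\nu\le1/2$, some set of at most $Cd^2\nu^{-1}\log(2/\nu)$ points meets every ellipsoid $\mathcal E'\subseteq\mathcal E$ with $\operatorname{vol}\mathcal E'\ge\nu\operatorname{vol}\mathcal E$.

*Proof.* Ellipsoids are nonnegativity sets of quadratic polynomials, so their VC dimension is $v\le\binom{d+2}2$. For any probability measure, the $\varepsilon$-net theorem [14, 15] provides $O(v\nu^{-1}\log(2/\nu))$ points that meet every member of measure at least $\nu$. Apply it to the uniform measure on $\mathcal E$. ∎

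**Lemma B.3 (Few orientations fit given answers).** Let $0<\alpha\le1$. Fix $z_1,\dots,z_s\in\mathbb R^d$ such that
$$r_i:=\operatorname{dist}\big(z_i,\operatorname{span}(z_1,\dots,z_{i-1})\big)\ge\alpha\lambda_i^{-1/2}\qquad(i\le s).$$
For a Haar-distributed orthogonal matrix $O$,
$$\Pr\big(\|O^\top z_i\|_\Lambda\le1\text{ for all }i\le s\big)\le\alpha^{-sd}\,2^{-\sum_{i\le s}b_i}.$$

*Proof.* Condition on the matrix $Y=[O^\top z_1,\dots,O^\top z_{i-1}]$, and suppose its columns lie in $\mathcal E=\{z:\|z\|_\Lambda\le1\}$. Let $F$ be their span. By Hadamard's inequality, the compression of $\Lambda$ to $F$ has determinant
$$\frac{\det(Y^\top\Lambda Y)}{\det(Y^\top Y)}\le\prod_{j<i}r_j^{-2}\le\alpha^{-2(i-1)}\prod_{j<i}\lambda_j .$$
The projection $\mathcal E'$ of $\mathcal E$ onto $F^\perp$ is the ellipsoid defined by the Schur complement of this compression. The determinants of the compression and its Schur complement multiply to $\det\Lambda$, so
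$$\operatorname{vol}\mathcal E'\le\omega_{d-i+1}\,\alpha^{-(i-1)}\prod_{j\ge i}\lambda_j^{-1/2}.$$

Conditionally, the projection of $O^\top z_i$ onto $F^\perp$ is uniform on the sphere of radius $r_i$. If a point of this sphere lies in $\mathcal E'$, so does the segment joining it to the origin. Hence
$$\Pr(O^\top z_i\in\mathcal E\mid Y)\le\frac{\operatorname{vol}\mathcal E'}{\omega_{d-i+1}r_i^{d-i+1}}\le\alpha^{-d}\prod_{j\ge i}\Big(\frac{\lambda_i}{\lambda_j}\Big)^{1/2}=\alpha^{-d}2^{-b_i}.$$
Multiply over $i$. ∎

For the rest of the paper, put $\mathcal N=\{N:I/2\preceq N\preceq I\}$ and $\delta=1/200$.

**Lemma B.4 (Cheap requests lie in a slab).** Let $\mathcal Z\subseteq\mathcal N$ be compact, with $\operatorname{vol}\mathcal Z=f\operatorname{vol}\mathcal N$. There is a unit vector $u$ such that the set $\mathcal Z\gamma=\{N\gamma:N\in\mathcal Z\}$ satisfies
$$\operatorname{vol}(\mathcal Z\gamma)\ge c^df^{2/d}\omega_d\qquad\text{whenever }\|\gamma\|_2\le1\text{ and }|u^\top\gamma|>\delta .$$

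*Proof.* A symmetric matrix with independent upper-triangular entries uniform on $[-1,1]$ has operator norm at most $C\sqrt d$ with probability at least $1/2$ [16, §4.4]. Rescaling around $3I/4$ gives $\operatorname{vol}\mathcal N\ge(c_1/\sqrt d)^p$. Since $\omega_d\le(2\pi e/d)^{d/2}$, it follows that $(\operatorname{vol}\mathcal N)^2\ge c_2^{d^2}\omega_d^d$.

Let $\Gamma=[\gamma_1,\dots,\gamma_d]$ be invertible, with columns in the unit ball. The set $\mathcal Y=\Gamma^\top\mathcal Z\Gamma$ has volume $|\det\Gamma|^{d+1}\operatorname{vol}\mathcal Z$. Its projection onto column $i$ has volume $|\det\Gamma|\operatorname{vol}(\mathcal Z\gamma_i)$, and its projection onto the diagonal lies in $[0,1]^d$.

Each of the $p$ coordinates occurs in exactly two of these $d+1$ projections. In this situation the uniform-cover inequality [17] bounds $(\operatorname{vol}\mathcal Y)^2$ by the product of the projected volumes. Therefore
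$$\prod_{i=1}^d\operatorname{vol}(\mathcal Z\gamma_i)\ge|\det\Gamma|^{d+2}f^2c_2^{d^2}\omega_d^d.\tag{6}$$

Take $c=\delta^3c_2$, and call a vector $\gamma$ in the unit ball *cheap* if $\operatorname{vol}(\mathcal Z\gamma)<c^df^{2/d}\omega_d$. Suppose no $u$ has the stated property. Taking $u$ orthogonal to the vectors already chosen, we can select $d$ cheap vectors, each at distance more than $\delta$ from the span of its predecessors. Then $|\det\Gamma|^{d+2}\ge\delta^{3d^2}$, contradicting (6). ∎

## C Proofs of the accounting bounds

### C.1 Proof of Proposition A.1

If $g=0$, the decoder outputs $z=0$, so assume $g\ne0$. Put $R=\|\Delta\|_{A_-}$ and $B_0=C_1(d+\log(2+\sigma+\ell))$, where $C_1$ is a large absolute constant. Note that $W_A$ is $d$-Lipschitz and vanishes at $d\sigma$.

**Case $B\ge d\ell+B_0$.** Let $\beta=\min\{B-d\ell-B_0,\,d\sigma\}$. Given $A$, choose the least $\tau\ge\lambda_1(A)$ such that
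$$\frac12\sum_j\big[\log(\lambda_j(A)/\tau)\big]_+\le\beta .$$
Let $A^\tau$ be $A$ with its eigenvalues clipped at $\tau$. Then $A^\tau\in\mathcal A_{m,L}$, $A^\tau\preceq A$, and $\det A\le4^\beta\det A^\tau$.

We claim that $W_{A^\tau}(0)=W_A(\beta)$. If $\beta\ge b_1(A)$, both sides vanish. Otherwise the constraint defining $\tau$ is an equality. An index with $\lambda_i(A)\le\tau$ then has $b_i(A^\tau)=b_i(A)-\beta$. Any other index has $b_i(A^\tau)=0$ and $b_i(A)\le\beta$. This proves the claim.

The state names a matrix $\widehat A$ within Thompson distance $1$ of $A^\tau$. By Lemma B.1, it costs at most
$$\sup_AW_A(\beta)+O(dB_0)\le\sup_AW_A(B-d\ell)+O(dB_0)$$
bits. We have $\widehat A\preceq2eA_-$ and $\det\widehat A\ge e^{-d}4^{-\beta}\det A_-$.

Since $L^{-1/2}\le R/\|g\|_2\le(2/m)^{1/2}$, the encoder can name a number $R'\in[R,2R]$ from at most $\sigma+3$ possibilities. The outputs satisfying (1) form an ellipsoid contained in $\{z:\|z\|_{\widehat A}\le3R'\}$, a set that the decoder knows. Its relative volume is
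$$\Big(\frac{\varepsilon R}{3R'}\Big)^d\Big(\frac{\det\widehat A}{\det A_-}\Big)^{1/2}\ge\Big(\frac\varepsilon{10}\Big)^d2^{-\beta}.$$
Lemma B.2 supplies a codebook containing an acceptable output. Because $\beta\le d\sigma$, the scale and the codeword together take $\beta+d\ell+O(d+\log(2+\sigma+\ell))$ bits. This is at most $B$ when $C_1$ is large enough.

**Case $B<d\ell+B_0$.** Let $B'=\min\{B,d\ell\}$ and $r=\varepsilon2^{B'/d}/18\le1/18$. The state names $\widehat A$ within Thompson distance $r$ of $A$. By Lemma B.1, it costs at most
$$\sup_AW_A(0)+\frac{d+1}2[d\ell-B]_++O(dB_0)$$
bits. This is within the claimed bound, since $W_A(0)\le W_A([B-d\ell]_+)+dB_0$.

The decoder forms $\widehat A_-=\widehat A-G$, $\widehat\Delta=\widehat A_-^{-1}g$, and $\widehat R=\|\widehat\Delta\|_{\widehat A_-}$. Since $A\preceq2A_-$,
$$(1-3r)A_-\preceq\widehat A_-\preceq(1+3r)A_- .$$
In coordinates where $\widehat A_-=I$, the eigenvalues of $A_-^{-1}$ lie in $[1-3r,1+3r]$. Hence $\|\Delta-\widehat\Delta\|_{\widehat A_-}\le3r\widehat R$.

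The ball of radius $3r\widehat R$ around $\widehat\Delta$ has an $(\varepsilon\widehat R/2)$-net of size at most $\max\{1,(18r/\varepsilon)^d\}=2^{B'}$. The encoder sends the net point $z$ nearest to $\Delta$. Converting both norms back to $A_-$ gives $\|z-\Delta\|_{A_-}\le\varepsilon R/(2(1-3r))\le\varepsilon R$. ∎

### C.2 Proof of Proposition A.2

**A large cell.** Draw $O$ from Haar measure and, independently, $N$ uniformly from $\mathcal N$. Put $D=O\Lambda^{-1/2}$ and $A=(DND^\top)^{-1}$. Then $O\Lambda O^\top\preceq A\preceq2O\Lambda O^\top$, so $A\in\mathcal A_\lambda$. For $G=0$, condition (1) implies
$$\|D^{-1}z-ND^\top g\|_2\le\varepsilon\|D^\top g\|_2.\tag{7}$$

For a state $S$ and a request $g$, let $\mathcal L(S,g)$ be the list of at most $2^B$ possible outputs. Define the *cell* of $S$ to be the set of pairs $(O,N)$ such that, for every $g$, some $z\in\mathcal L(S,g)$ satisfies (7). The cells are closed and cover all pairs.

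Fix $S$ whose cell has probability at least $2^{-M}$. Let $\mathcal Z(O)\subseteq\mathcal N$ be its compact section at $O$, and let $f(O)\in[0,1]$ be the relative volume of that section. Then $\mathbb Ef(O)\ge2^{-M}$.

**Transcripts.** For every nonzero subspace of $\mathbb R^d$, fix a $\frac12$-net of its unit sphere with at most $5^d$ points. A *transcript with offset $g_0$* is a sequence $(a_i,\rho_i,\eta_i,z_i)_{i\le s}$ in which

- $a_i$ belongs to the net of $\{z_1,\dots,z_{i-1}\}^\perp$;
- $\rho_i=2^k\sqrt{\lambda_1}$ for an integer $-1\le k\le\sigma$;
- $\eta_i\in\{-1,1\}$;
- $z_i\in\mathcal L(S,\rho_ia_i+\eta_ig_0)$.

This definition does not involve $O$. For each offset there are at most $K^s$ transcripts, where $K=2\cdot5^d(2+\sigma)2^B$.

A transcript *fits* $O$ if, for all $i$,
$$a_i^\top z_i\ge\frac1{100\sqrt{\lambda_i}}\qquad\text{and}\qquad\|D^{-1}z_i\|_2\le1 .$$
Here $a_i$ is a unit vector orthogonal to the earlier outputs, and $\|D^{-1}z_i\|_2=\|O^\top z_i\|_\Lambda$. By Lemma B.3, a fixed transcript fits a random $O$ with probability at most
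$$P=100^{sd}\,2^{-\sum_{i\le s}b_i}.$$

**Extending a fitting transcript.** Fix $O$ with $f(O)>0$, and fix an offset for which $y=D^\top g_0$ satisfies $\|y\|_2\le3\delta$. Consider a fitting transcript of length $i-1$.

By the Courant–Fischer theorem, the restriction of $D^\top$ to $\{z_1,\dots,z_{i-1}\}^\perp$ has norm at least $\lambda_i^{-1/2}$. Some point $a$ of the net therefore satisfies
$$\tfrac12\lambda_i^{-1/2}\le\|D^\top a\|_2\le\lambda_1^{-1/2}.$$
Choose $\rho=2^k\sqrt{\lambda_1}$ so that $v=\rho D^\top a$ has $\frac14<\|v\|_2\le\frac12$. Then $\sqrt{\lambda_1}/4<\rho\le\sqrt{\lambda_i}$, so this scale is allowed.

For either sign $\eta$, put $\gamma=v+\eta y$, so that $\|\gamma\|_2\le0.515$. Call $z\in\mathcal L(S,\rho a+\eta g_0)$ *useful* if $\|D^{-1}z-N\gamma\|_2\le\varepsilon\|\gamma\|_2$ for some $N\in\mathcal Z(O)$. A useful $z$ satisfies $\|D^{-1}z\|_2\le\frac54\|\gamma\|_2\le1$ and
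$$\begin{aligned}\rho\,a^\top z=v^\top D^{-1}z&\ge\tfrac12\|v\|_2^2-\|v\|_2\|y\|_2-\tfrac14\|v\|_2\big(\|v\|_2+\|y\|_2\big)\\&=\tfrac14\|v\|_2\big(\|v\|_2-5\|y\|_2\big)\ge\tfrac1{100}.\end{aligned}$$
Thus every useful output extends the transcript to one that still fits $O$.

By the definition of the cell, the $\varepsilon$-balls around the points $D^{-1}z$, for useful $z$, cover the nonempty set $\mathcal Z(O)\gamma$. The number of fitting extensions is therefore at least
$$\max\Big\{1,\ \frac{\operatorname{vol}(\mathcal Z(O)\gamma)}{\varepsilon^d\omega_d}\Big\}.\tag{8}$$

**Proof of (4).** Take $g_0=0$. By (8), every $O$ with $f(O)>0$ has a fitting transcript. A union bound gives
$$2^{-M}\le\Pr(f(O)>0)\le K^sP .$$
Taking logarithms proves (4), since $1+d\log500\le10d$.

**Proof of (5).** Let $\mathcal G$ be a $(\delta\sqrt{\lambda_1}/2)$-net of the centered Euclidean ball of radius $2\delta\sqrt{\lambda_d}$, with $|\mathcal G|\le(9\cdot2^\sigma)^d$.

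Fix $O$ with $f(O)>0$, and let $u$ be given by Lemma B.4 for $\mathcal Z(O)$. Choose $g_0\in\mathcal G$ nearest to $2\delta O\Lambda^{1/2}u$. Then $\|y-2\delta u\|_2\le\delta/2$, so $\|y\|_2\le3\delta$ and $u^\top y>\delta$.

At each step, choose $\eta$ so that $\eta\,u^\top v\ge0$. This ensures $|u^\top\gamma|>\delta$ whatever the earlier outputs were, so one offset serves the entire transcript. By Lemma B.4 and (8), every fitting prefix has at least $\max\{1,q\}$ fitting extensions, where $q=(c/\varepsilon)^df(O)^{2/d}$.

Put $s'=\min\{s,d/2\}$. The number of transcripts with offset in $\mathcal G$ that fit $O$ is at least
$$\max\{1,q\}^s\ge q^{s'}\ge(c/\varepsilon)^{ds'}f(O),$$
because $f(O)\le1$ and $2s'/d\le1$. The final lower bound also holds trivially when $f(O)=0$. Taking expectations over $O$ gives
$$(c/\varepsilon)^{ds'}2^{-M}\le|\mathcal G|K^sP,$$
and taking logarithms proves (5). ∎

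## D Proofs of the frontier theorems

### D.1 Proof of Theorem 3.1 and Corollary 3.2

Since the $b_i$ are nonincreasing, $W_\lambda(B)=\max_s\sum_{i\le s}(b_i-B)$. Maximizing (4) over $s$ gives the lower bound.

For $A\in\mathcal A_\lambda$ we have $|b_i(A)-b_i|\le d/2$, so $W_A([B-d\ell]_+)\le W_\lambda(B)+d^2\ell+d^2/2$. Proposition A.1 now gives the upper bound.

Finally, $W_\lambda(B)+TB\ge\sum_{i\le T}b_i$, with equality at $B=b_T$. This budget corresponds to $\tau=\lambda_T$, and rounding it to an integer costs $O(d)$. ∎

### D.2 Proof of Theorem 3.3

For $A\in\mathcal A_{m,L}$, the gaps $\pi_k=\frac12\log(\lambda_{k+1}(A)/\lambda_k(A))$ are nonnegative and sum to at most $\sigma$. Therefore
$$\sum_{i\le s}b_i(A)=\sum_{k=1}^{d-1}\pi_k\min\{k,s\}(d-k)\le\sigma\max_{0\le k\le s}k(d-k).$$
For $\beta\ge0$, it follows that
$$W_A(\beta)\le\max_{k\in\{0,\dots,d\}}k\big((d-k)\sigma-\beta\big)\le\frac{[d\sigma-\beta]_+^2}{4\sigma}.$$
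Inserting the first bound into Proposition A.1 gives the upper bound in (3). Inserting the second gives the upper bound in (2), because replacing $(d+1)/2$ by $d/2$ costs at most $d\ell/2$.

For the lower bounds, let $1\le s<d$, and take $\lambda_1=\dots=\lambda_s=m$ and $\lambda_{s+1}=\dots=\lambda_d=L/2$. Then $\mathcal A_\lambda\subseteq\mathcal A_{m,L}$ and $\sum_{i\le s}b_i=s(d-s)(\sigma-\frac12)$. Inequality (4) gives the lower bound in (3), where the terms $k=0$ and $k=d$ are nonpositive.

For (2), put $t=\sigma+\ell-B/d$. There is nothing to prove unless $t>0$. For integers $0\le s\le d/2$, inequality (5) gives
$$M\ge s(dt-s\sigma)-O\big(d(d+\sigma)\big).$$
Over real $s\in[0,d/2]$, the first term has maximum $\frac{d^2}2h_\sigma(t)$, attained at $s=\frac d2\min\{1,t/\sigma\}$. Rounding $s$ down loses at most $dt\le d(\sigma+\ell)$. ∎

### D.3 Proof of Theorem 4.1

A ridge request determines $g=X_Q^\top(X_Qw-y_Q)$ and $G=X_Q^\top X_Q$. The upper bounds therefore apply directly.

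For the lower bounds, let $J=\lceil\log(\sqrt{d\kappa}/\varepsilon)\rceil$ and $\xi^2=\varepsilon m/(2J+2)$. Given $A$ in the class, form a dataset from

- the public records $(\xi e_j,\pm2^{-k})$, for $j\in[d]$, $0\le k\le J$, and both signs;
- the $d$ rows of $(A-(\mu+\varepsilon m)I)^{1/2}$, with label zero;
- zero records as padding.

The public rows have Gram matrix $\varepsilon mI$, so the normal matrix is $A$. Their labels cancel in pairs, so $w=0$. By binary expansion, every vector in $\xi(2^{-J}\mathbb Z^d\cap[-1,1]^d)$ is the deleted gradient of some set of public records. Such a request is admissible, reveals nothing about $A$, and has $(1-\varepsilon)A\preceq A_-\preceq A$.

We use a ridge code to answer an arbitrary request $g\ne0$ with $G=0$. Condition (1) is homogeneous, so we may rescale to $\|g\|_\infty=\xi$. Round $g$ to a grid vector $g'$. Then $\|g-g'\|_2\le\varepsilon\kappa^{-1/2}\|g\|_2$, and hence $\|g-g'\|_{A^{-1}}\le\varepsilon\|g\|_{A^{-1}}$.

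Let $z$ be the ridge decoder's answer to the request with gradient $g'$. Its guarantee and the bounds on $A_-$ give
$$\|z-A_-^{-1}g'\|_A\le\frac\varepsilon{1-\varepsilon}\|g'\|_{A^{-1}},\qquad\|(A_-^{-1}-A^{-1})g'\|_A\le\frac\varepsilon{1-\varepsilon}\|g'\|_{A^{-1}}.$$
By the triangle inequality,
$$\|z-A^{-1}g\|_A\le\Big(\frac{2\varepsilon(1+\varepsilon)}{1-\varepsilon}+\varepsilon\Big)\|g\|_{A^{-1}}\le4\varepsilon\|A^{-1}g\|_A .$$
Thus the ridge code yields a code for all requests with $G=0$, with the same $M$ and $B$ and accuracy $4\varepsilon\le1/4$. The lower bounds apply with $\ell-2$ in place of $\ell$. Since $h_\sigma$ is $1$-Lipschitz, this changes them by $O(d^2)$. ∎
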